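# Spurious Likelihood Maxima under Missing Data with Categorical Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing data models for categorical variables are usually fitted by climbing the likelihood until it stops increasing. Identifiability ensures that the highest maximum is eventually the right one, but it says nothing about other maxima. We ask which missing data DAGs have no others. We give necessary and sufficient graphical conditions for graphs in which the response to a question depends only on what precedes it and partially observed variables with a common child are adjacent. These graphs fall into three classes. In the first, no table of positive counts produces a spurious maximum. In the third, spurious maxima occur even with infinite data from the model. The middle class, where they occur for some data but never at a true distribution, is created by colluders. It contains the two-variable categorical colluder model, for which we also show that maximizing the likelihood is NP-hard.

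## 1 Introduction

Incomplete data complicate both the identification of a distribution and its computation. In graphical missing data models (Fay, 1986; Mohan et al., 2013), identification is well understood. The full law of a missing data DAG is non-parametrically identifiable exactly when the graph has no self-censoring edge $X\to R_X$ and no colluder $X\to R_Y\leftarrow R_X$ (Bhattacharya et al., 2020; Nabi et al., 2020).

Tikka and Karvanen (2024) showed that a rank condition can restore identifiability when the variables of a colluder are categorical. They estimated their models by gradient-based maximization of the likelihood, which they justified by identifiability. Such a method finds a stationary point, whereas identifiability concerns the global maximum. Asymptotic theory for related models likewise requires a global fit (Cho et al., 2026).

Two extreme situations are classical. If categorical data are missing at random and their distribution is unrestricted, the likelihood has an essentially unique maximum (Jaeger, 2005; Hoşten and Sullivant, 2007). If a variable is never observed, its labels can be permuted, which produces many maxima (Settimi and Smith, 1998; Allman et al., 2015). For nonignorable models, attention has centered on estimates at the boundary of the parameter space (Baker and Laird, 1988; Clarke, 2002). We know of no earlier graphical criterion for the absence of spurious maxima in missing data DAGs.

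In this paper, we give such a criterion in terms of a structure that we call a gap. Without gaps, every stationary point is a global maximum for all positive data. If all gaps are of a special kind formed by colluders, this fails for some data, but all stationary points are consistent under a correct model. Any other gap allows local maxima with a wrong target law to persist at all large sample sizes. The criterion covers any number of variables and missingness patterns, and it does not require an identifiable full law. The positive results build on an idea from game theory: the strategies of a player with perfect recall can be mixed (Kuhn, 1953; von Stengel, 1996). Lauritzen and Nilsson (2001) used a related condition to show that local policy updates solve certain influence diagrams.

Section 2 fixes the notation and Section 3 gives two motivating examples. Section 4 proves the criterion and Section 5 applies it. Section 6 treats computational complexity and Section 7 discusses the limits of the results.

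## 2 Notation and Definitions

The vertices of a missing data DAG $\mathcal G$ are the *variables*, which are fully or partially observed, and a binary *indicator* $R_X$ for each partially observed variable $X$. No indicator is a parent of a variable, and every variable has finitely many categories. We write $X$ for the true variable and $\tilde X$ for its proxy, which equals $X$ if $R_X=1$ and NA otherwise. Proxies are not treated as vertices. The parents and children of $W$ are $\mathrm{pa}(W)$ and $\mathrm{ch}(W)$, and $\mathrm{fa}(W)=\mathrm{pa}(W)\cup\{W\}$.

A *kernel* $\theta_W$ is a conditional distribution of $W$ given $\mathrm{pa}(W)$. The model $\mathcal M$ consists of the full laws $p=\prod_W\theta_W$. We allow zero probabilities, so $\mathcal M$ is compact and its positive members are dense. The *target law* is the marginal of $p$ on the variables. The *observed law* $\tilde p$ is the law of the record in which each partially observed variable is replaced by its proxy.

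For a distribution $f$ on the possible records, the log-likelihood is
$$
\ell_f(p)=\sum_v f(v)\log\tilde p(v)=\text{const}-\mathrm{KL}(f\,\|\,\tilde p).
$$
Here $f$ may be an empirical distribution, or the observed law $\tilde p^*$ of a true law $p^*\in\mathcal M$. In the latter case the global maxima are the laws with $\tilde p=\tilde p^*$.

**Definition 1 (Stationary point).** A law $p\in\mathcal M$ with $\ell_f(p)>-\infty$ is *stationary* if $\frac{d}{dt}\ell_f(p_t)|_{t=0}\le0$ for every curve $(p_t)_{0\le t<\epsilon}$ in $\mathcal M$ that starts at $p$ and is differentiable at $0$. A stationary point is *spurious* if it is not a global maximum.

Local maxima, which we always take to have finite log-likelihood, are stationary. If all parent configurations have positive probability under $p$, stationarity is the usual Karush–Kuhn–Tucker condition on the kernels.

## 3 Local Maxima in Missing Data Models

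We study graphs that can describe a questionnaire, where the decision to answer a question depends only on earlier questions.

**Definition 2 (Ordered DAG).** A missing data DAG is *ordered* if it has a topological order $\prec$ with $R_X\prec X$ for every partially observed $X$.

We fix such an order. Ordered DAGs may contain any number of colluders, and they include all DAGs in Figures 1 and 2 of Tikka and Karvanen (2024). As in the block-conditional models of Zhou et al. (2010), their target law is identifiable.

**Lemma 1.** *Let $\mathcal G$ be ordered and $p^*\in\mathcal M$ positive. Every $p\in\mathcal M$ with $\tilde p=\tilde p^*$ has the target law of $p^*$.*

Proof. For a variable $W$, let $\mathbf S$ be the indicators of the partially observed members of $\mathrm{fa}(W)$. They precede $W$, so $\theta_W=p(W\mid\mathrm{pa}(W),\mathbf S=1)$. The right-hand side is well defined and determined by the observed law. ∎

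The next lemma lets us construct local maxima from degenerate data.

**Lemma 2.** *Let $N$ be open in $\mathcal M$, and suppose that $\sup_N\ell_{f_0}>\sup_{\partial N}\ell_{f_0}$. Then $\ell_f$ has a local maximum in $N$ for all $f$ near $f_0$. If also $\sup_N\ell_{f_0}<\sup_{\mathcal M}\ell_{f_0}$, this maximum is spurious.*

Proof. For any $\eta>0$, all $f$ near $f_0$ satisfy $f\ge(1-\eta)f_0$, and hence $\ell_f\le(1-\eta)\ell_{f_0}$ on $\mathcal M$. In the other direction, the supremum of $\ell_{f_0}$ over an open set is approached by positive laws $p$, and for these $\ell_f(p)$ is continuous in $f$. Both strict inequalities therefore persist near $f_0$. The maximum of $\ell_f$ over the closure of $N$ is then attained in $N$. ∎

The first hypothesis holds in particular if $f_0$ is the observed law of some member of $N$ and of no member of $\partial N$.

### 3.1 Binary Colluder Model with Two Maxima

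The two-variable colluder model has the edges
$$
X\to Y,\qquad X\to R_Y\leftarrow R_X. \tag{1}
$$
Let $X$ and $Y$ be binary, and consider six records $(\tilde X,\tilde Y)$:
$$
(0,1),\quad(0,1),\quad(1,1),\quad(\mathrm{NA},0),\quad(\mathrm{NA},\mathrm{NA}),\quad(\mathrm{NA},\mathrm{NA}).
$$
Put $\gamma=p(R_X=1)$, $\pi_x=p(X=x)$, $P_x=p(Y=0\mid X=x)$, $\rho_x=p(R_Y=1\mid X=x,R_X=0)$ and $s=\pi_0\rho_0+\pi_1\rho_1$. The likelihood is at most
$$
\gamma^3(1-\gamma)^3\pi_0^2\pi_1\,s(1-s)^2\cdot h,\qquad h=(1-P_0)^2(1-P_1)\max(P_0,P_1). \tag{2}
$$
The factor before $h$ is largest at $\gamma=1/2$, $\pi_0=2/3$ and $s=1/3$. With these values, the bound is attained for any $(P_0,P_1)$. It suffices to let $R_Y=1$ whenever $R_X=1$, and to take $\rho=(1/2,0)$ if $P_0\ge P_1$ and $\rho=(0,1)$ otherwise.

The maximum of $h$ is $4/27$ on $\{P_0>P_1\}$, $27/256$ on $\{P_0=P_1\}$ and $1/4$ on $\{P_0<P_1\}$. Let $N$ be the set of laws for which $P_0$ and $P_1$ are defined and $P_0>P_1$. On $\partial N$, either $P_0=P_1$ or the likelihood vanishes. Since $27/256<4/27<1/4$, Lemma 2 gives a spurious local maximum for all data near these records.

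### 3.2 Identifiable Model with Two Colluders

The preceding data do not fit the model. With a second colluder, spurious maxima occur even when the fit is perfect. Add to (1) a variable $Z$ and the edges $X\to Z$ and $X\to R_Z\leftarrow R_X$. This gives Figure 2(f) of Tikka and Karvanen (2024). Let all three variables have an even number $m$ of categories, and fix a small $\epsilon>0$.

For a set $S$ of $m/2$ categories, define a law $p_S$ as follows. The variables are independent and uniform, and $p_S(R_X=0)=\epsilon$. If $R_X=0$ and $X\in S$, then $R_Y=R_Z=0$. Otherwise $R_Y=R_Z=1$.

All $p_S$ have the same observed law $f_0$, and no other law has it. Indeed, the records with $R_X=1$ determine the target law and the kernels at $R_X=1$. Given $X$ and $R_X=0$, the indicators $R_Y$ and $R_Z$ are independent and equal, so they are constant. By Lemma 2, for all $f$ near $f_0$ there is a local maximum near each $p_S$.

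Now choose a positive $p^*$ near some $p_S$ such that the matrices $p^*(y\mid x)$ and $p^*(z\mid x)$ are nonsingular. Its target law and its kernels at $R_X=1$ are identified. The linear equations
$$
p(\tilde Y=y\mid R_X=0)=\sum_x p(x)\,p(y\mid x)\,p(R_Y=1\mid x,R_X=0) \tag{3}
$$
and their analogues for $Z$ identify the remaining kernels. Thus $p^*$ is the unique global maximum of $\ell_{\tilde p^*}$. There are nevertheless at least $\binom m{m/2}-1$ spurious local maxima, although the fraction of incomplete records is below $2\epsilon$.

## 4 Gaps and Colluders

In both examples, one child of $X$ lacks a parent that is attached to an earlier child. To formalize this, let $\mathbf D(X)=\{X\}\cup\mathrm{ch}(X)$ be the set of vertices whose kernels involve $X$.

**Definition 3 (Gap).** A *gap* at a partially observed variable $X$ is a triple $(A,U,W)$ such that
$$
U,W\in\mathbf D(X),\qquad U\prec W,\qquad A\in\mathrm{fa}(U)\setminus\mathrm{pa}(W),
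$$
and $A$ is not the indicator of $W$. It is a *colluder gap* if $A=R_X$, and an *ordinary gap* otherwise.

In a colluder gap, $U$ is a child of both $X$ and $R_X$, so $X\to U\leftarrow R_X$ is a colluder. The only gap of the graph (1) is the colluder gap $(R_X,R_Y,Y)$.

### 4.1 Existence of Spurious Maxima

Our constructions hold all vertices outside a gap constant, a familiar device in identification proofs (see e.g. Saki and Faghihi, 2026).

**Theorem 1.** *Let $\mathcal G$ be ordered, with binary variables.*

*(i) If $\mathcal G$ has an ordinary gap at $X$, there is a nonempty open set of positive laws $p^*\in\mathcal M$ with $p^*(X=1)<0.4$ such that, for all $f$ near $\tilde p^*$, $\ell_f$ has a local maximum $p$ with $p(X=1)>0.6$. For $f=\tilde p^*$ this maximum is spurious.*

*(ii) If $\mathcal G$ has any gap, then $\ell_f$ has a spurious local maximum for some positive $f$.*

Proof. (i) Let $(A,U,W)$ be the gap. Then $X\in\mathrm{pa}(W)$, so $A\ne X$, and $R_X$ is none of $A,U,W$. Define $p_0\in\mathcal M$ by $p_0(X=1)=1/3$, $W=X$, $R_X=0$, and one of two rules.

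- Case I: $A$ is adjacent to $X$. Let $A=X$.
- Case II: $A$ is not adjacent to $X$, so that $A\to U\leftarrow X$. Let $A$ be a fair coin, and let $U=1$ exactly when $A=X$.

All other vertices equal 1. Appendix A shows that every $p\in\mathcal M$ with $\tilde p=\tilde p_0$ has $p(X=1)\in\{1/3,2/3\}$. The value $2/3$ is attained by exchanging the labels of $X$, which is never observed. Lemma 2 therefore applies to $f_0=\tilde p_0$ and $N=\{p:p(X=1)>0.6\}$. The positive laws near $p_0$ have the stated property, and the last assertion follows from Lemma 1.

(ii) By (i), we may assume that there is a colluder gap $(R_X,U,W)$ and no ordinary gap. Since $(U,U,W)$ is then not a gap, either $U\in\mathrm{pa}(W)$ or $U=R_W$. Take six records in which all values before masking equal 1, with these exceptions: $X=0$ in the first two, $R_X=0$ in the last three, $W=0$ in the fourth, and $U=0$ in the last two.

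Define $\gamma,\pi_x,\rho_x,P_x$ from the kernels as in Section 3.1, with $U$ in place of $R_Y$, $W$ in place of $Y$, and all further parents set to 1. The definition of $P_x$ does not involve $R_X$, because $R_X\notin\mathrm{pa}(W)$. In the first four records, marginalize the vertices after $W$. In the last two, marginalize those after $U$. The only unobserved vertex that remains is $X$. Bounding all other kernels by 1 gives (2).

The bound is attained as before when all other vertices are identically 1 and, if $U\in\mathrm{pa}(W)$, we let $W=1$ whenever $U=0$. We can now apply Lemma 2 as in Section 3.1. ∎

### 4.2 Chains and Blocks

Vertices $W_1\prec\dots\prec W_k$ form a *chain* if $\mathrm{fa}(W_i)\subseteq\mathrm{pa}(W_{i+1})$ for all $i<k$. The following lemma is the perfect recall argument of Kuhn (1953).

**Lemma 3.** *Let $\kappa^1,\dots,\kappa^r$ be products of kernels of a chain, and let $c_1,\dots,c_r$ be real functions of $\mathrm{pa}(W_1)$ with sum 1. If $\sum_jc_j\kappa^j\ge0$, then it is also a product of kernels of the chain. In particular, if $\kappa$ and $\kappa'$ have kernels $\theta$ and $\theta'$, then $(1-t)\kappa+t\kappa'$ has the kernels*
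$$
(1-\lambda)\theta_W+\lambda\theta'_W,\qquad \lambda=\frac{tw'}{(1-t)w+tw'}, \tag{4}
$$
*where $w$ and $w'$ are the products of the kernels that precede $W$ in the chain.*

Proof. Let $\kappa_i=\sum_jc_j\theta^j_{W_1}\cdots\theta^j_{W_i}$, with $\kappa_0=1$. This function depends only on $\mathrm{fa}(W_i)$, and its sum over $W_i$ is $\kappa_{i-1}$. As $\kappa_k\ge0$, all $\kappa_i$ are nonnegative. The required kernels are $\kappa_i/\kappa_{i-1}$, defined arbitrarily where the denominator vanishes. ∎

The important feature of (4) is that every conditional distribution moves straight toward its counterpart in $\theta'$.

We say that $\mathcal G$ satisfies the *adjacency condition* if any two partially observed variables with a common child are adjacent. This holds, for instance, if the target law is unrestricted or if no vertex has two partially observed parents. For the rest of this subsection, $\mathcal G$ is ordered, satisfies the adjacency condition and has no ordinary gap. Thus, for $U\prec W$ in $\mathbf D(X)$,
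$$
\mathrm{fa}(U)\subseteq\mathrm{pa}(W)\cup\{R_X,R_W\}, \tag{5}
$$
where $R_W$ is omitted if $W$ has no indicator. Since $U\ne R_X$, it follows that
$$
U\in\mathrm{pa}(W)\quad\text{or}\quad U=R_W. \tag{6}
$$

If $X\to X'$ are both partially observed, then (5) at $X'$ with $U=X'$ gives $\mathbf D(X')\subseteq\mathbf D(X)$. By the adjacency condition, any two sets $\mathbf D(X)$ are therefore nested or disjoint. We call the maximal ones *blocks*, and each remaining vertex forms a block by itself. A partially observed variable occurs only in the kernels of its own block. Hence the sum over missing values factorizes, and
$$
\ell_f=\sum_{\mathbf B}\ell_{\mathbf B},
$$
where $\ell_{\mathbf B}$ is a concave function of the product of the kernels in $\mathbf B$.

Call $Y$ *paired* if $Y$ and $R_Y$ lie in the same block. The *reduced DAG* is obtained by replacing each paired $Y$ by its proxy $\tilde Y$, which is fully observed and has $R_Y$ as an additional parent. Its kernel must give NA exactly when $R_Y=0$, and we ignore configurations that violate this rule. The blocks and the decomposition of $\ell_f$ carry over.

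**Lemma 4.** *Every block of the reduced DAG is of one of two types.*

1. *It is a chain.*
2. *Its first vertex $X$ is its only partially observed variable, and it becomes a chain when the value of $R_X$ is fixed.*

*If $\mathcal G$ has no gap, every block is of type 1.*

Proof. Let $U\prec W$ lie in a block $\mathbf D(X)$. If $R_W\in\mathrm{fa}(U)$, then $U$ is an indicator and $W$ is a variable. By (6), $U=R_W$, so $W$ is paired. In the reduced DAG we therefore have $\mathrm{fa}(U)\subseteq\mathrm{pa}(W)\cup\{R_X\}$. If there is no gap, $R_X$ can be omitted.

It remains to consider a block that contains an unpaired, partially observed $X'\ne X$. By (6), $X'$ precedes every indicator in the block and is a parent of every later member. If $R_X\in\mathrm{fa}(U)$, then $U$ is an indicator, so $U,W\in\mathbf D(X')$. Now (5) at $X'$ gives $R_X\in\mathrm{pa}(W)$, and the block is a chain. ∎

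The reduction also preserves stationarity.

**Lemma 5.** *Replacing the paired variables by their proxies turns each $p\in\mathcal M$ into a law that factorizes according to the reduced DAG. If $f$ is positive and $p$ is stationary, then every system of kernels $\theta$ for this reduced law satisfies*
$$
\nabla\ell_f(\theta)\cdot(\theta'-\theta)\le0
$$
*for all systems of kernels $\theta'$ of the reduced DAG.*

The proof is given in Appendix B.

### 4.3 Absence of Spurious Maxima

**Theorem 2.** *Let $\mathcal G$ be ordered, satisfy the adjacency condition and have no ordinary gap.*

*(i) Let $p^*\in\mathcal M$ be positive, let $f_n\to\tilde p^*$, and let $p_n$ be any stationary point of $\ell_{f_n}$. Then $\tilde p_n\to\tilde p^*$, and the target law of $p_n$ converges to that of $p^*$. If $p^*$ is the only member of $\mathcal M$ with its observed law, then $p_n\to p^*$. In particular, $\ell_{\tilde p^*}$ has no spurious stationary point.*

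*(ii) If $\mathcal G$ has no gap, then $\ell_f$ has no spurious stationary point for any positive $f$.*

Proof. (i) We work in the reduced DAG, where $p^*$ has kernels $\theta^*$. Let $n$ be so large that $f=f_n$ is positive. We first define comparison kernels $\theta'$. In a block of type 2, at the parent configurations compatible with $R_X=1$, put
$$
\theta'_W=f(W\mid\mathrm{pa}(W),R_X=1).
$$
This is well defined, because all of $\mathrm{fa}(W)$ is observed when $R_X=1$. Everywhere else put $\theta'=\theta^*$. Since $R_X\prec W$, we have $\theta'\to\theta^*$.

Let $\theta$ be the kernels of $p_n$, chosen equal to $\theta'$ at configurations of probability zero. By Lemma 5, no smooth curve of kernels starting at $\theta$ increases $\ell_f$ at a positive rate. We claim that every block satisfies
$$
\ell_{\mathbf B}(\theta)\ge\ell_{\mathbf B}(\theta')-o(1). \tag{7}
$$

In a block of type 1, follow the curve (4). Where $w=0$ we have $\theta_W=\theta'_W$, so the curve is smooth at $t=0$. The product of the kernels is linear in $t$, so $\ell_{\mathbf B}$ is concave in $t$. Its initial slope is nonpositive, and hence $\ell_{\mathbf B}(\theta)\ge\ell_{\mathbf B}(\theta')$.

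In a block of type 2, write $\ell_{\mathbf B}=\ell^0+\ell^1$, where $\ell^r$ comes from the records with $R_X=r$. The part $\ell^1$ is a complete-data log-likelihood. It has one strictly concave term for each conditional distribution compatible with $R_X=1$, and that term is largest at $\theta'$.

Apply (4) to the chain obtained by fixing $R_X=0$, and leave unchanged the conditional distributions whose parent configuration includes $R_X=1$. We check that again $\theta_W=\theta'_W$ wherever $w=0$. If $R_X\in\mathrm{pa}(W)$, the configuration has probability zero. Otherwise this conditional distribution affects only $\ell^1$, so Lemma 5 forces it to maximize its term.

The curve is therefore smooth. Along it, $\ell^1$ does not decrease, since each conditional distribution moves toward the maximizer of its own term. The initial slope of $\ell^0$ must then be nonpositive. As $\ell^0$ is concave in $t$, we obtain
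$$
\ell^0(\theta)\ge\ell^0(\theta'). \tag{8}
$$

To treat $\ell^1$, let $g$ be the law with kernels $\theta$ in $\mathbf B$ and $\theta^*$ outside $\mathbf B$. Because $R_X$ precedes $\mathbf B$, we have $g(R_X=0)=p^*(R_X=0)$, whatever the kernels in $\mathbf B$ are. By (8),
$$
\sum_{v:\,R_X=0}f(v)\log\frac{\tilde p^*(v)}{\tilde g(v)}=\ell^0(\theta^*)-\ell^0(\theta)\le o(1).
$$
Thus the divergence between $f$ and $\tilde g$ conditionally on $R_X=0$ tends to zero, and $f/\tilde g\to1$ on these records.

Now move the kernels of $\mathbf B$ along the segment $\theta+t(\theta'-\theta)$, and let $d(v)$ be the derivative of $\tilde g(v)$ at $t=0$. These derivatives are bounded and sum to zero over the records with $R_X=0$. The initial slope of $\ell^0$ is consequently
$$
\sum_{v:\,R_X=0}\Big(\frac{f(v)}{\tilde g(v)}-1\Big)d(v)=o(1).
$$
By concavity, the initial slope of $\ell^1$ is at least $\ell^1(\theta')-\ell^1(\theta)$. The two slopes have a nonpositive sum, so $\ell^1(\theta)\ge\ell^1(\theta')-o(1)$. Together with (8), this proves (7).

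Summing (7) over the blocks gives $\ell_{f_n}(p_n)\ge\ell_{f_n}(p^*)-o(1)$. Hence $\mathrm{KL}(f_n\,\|\,\tilde p_n)\to0$ and $\tilde p_n\to\tilde p^*$. The other convergence statements follow from Lemma 1 and the compactness of $\mathcal M$. Constant sequences give the last assertion.

(ii) All blocks are of type 1, and the argument for that type uses no relation between $f$ and $\theta'$. It shows that a stationary $p$ satisfies $\ell_f(p)\ge\ell_f(p')$ for all positive $p'\in\mathcal M$, and by continuity for all $p'\in\mathcal M$. ∎

### 4.4 The Graphical Criterion

Theorems 1 and 2 combine into our main result.

**Theorem 3.** *Let $\mathcal G$ be an ordered missing data DAG that satisfies the adjacency condition.*

*(a) The function $\ell_f$ has no spurious local maximum, for all numbers of categories and all positive $f$, if and only if $\mathcal G$ has no gap.*

*(b) The function $\ell_{\tilde p^*}$ has no spurious local maximum, for all numbers of categories and all positive $p^*\in\mathcal M$, if and only if every gap of $\mathcal G$ is a colluder gap.*

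*(c) The condition in (b) holds if and only if, for all numbers of categories and under independent sampling from any positive $p^*\in\mathcal M$, almost surely every sequence of local maxima of the sample likelihoods is consistent for the target law.*

*The statements remain true if local maxima are replaced by stationary points, or if only binary variables are considered.*

Proof. Theorem 2 gives sufficiency for stationary points and arbitrary numbers of categories. Theorem 1 gives necessity for local maxima and binary variables. For (c), use the almost sure convergence of the empirical distribution to $\tilde p^*$. ∎

It follows that the classification does not depend on the choice of $\prec$.

## 5 Examples

The graph (1) lies in the middle class. Every stationary point is thus consistent for the target law, and also for the full law when the rank condition holds. This justifies the local optimization in the simulation study of Tikka and Karvanen (2024).

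There is also an exact finite-sample consequence. Suppose that all counts are positive and that the empirical version of (3) has a solution with entries in $(0,1)$. Then the empirical distribution is the observed law of a positive member of $\mathcal M$, so every stationary point is a global maximum. The survey application of Tikka and Karvanen (2024) produced a probability estimate of essentially zero, which suggests that this guarantee is unavailable for those data.

All three of their graphs with two colluders have ordinary gaps, so Theorem 1(i) applies to them.

- In Figure 2(d), which contains $X\to Y\to Z$, the triple $(X,Y,Z)$ is a gap at $Y$.
- In Figure 2(e), where both $X$ and $Z$ collude at $R_Y$, the triple $(R_Z,R_Y,Y)$ is a gap at $X$.
- In Figure 2(f), with $Y\prec Z$, the triple $(Y,Y,Z)$ is a gap at $X$.

The number of colluders is not in itself an obstacle. Copies of (1) linked by edges $R_{Y_i}\to R_{X_{i+1}}$ have only colluder gaps. For another example, let $X$ be a parent of $R_{Y_1},\dots,R_{Y_k}$, let $R_{Y_i}\to R_{Y_j}$ for all $i<j$, and let $R_X$ be a parent of any subset of these indicators. This graph has no ordinary gap.

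When the target law is unrestricted, the classes can be listed. The middle class then consists precisely of the model (1) with fully observed covariates.

**Corollary 1.** *Let $\mathcal G$ be ordered, let any two variables be adjacent, and let $Y$ be the last variable.*

*(i) $\mathcal G$ has no gap if and only if every indicator with a partially observed parent equals $R_Y$ and has as its parents exactly the variables other than $Y$.*

*(ii) $\mathcal G$ has a colluder gap and no ordinary gap if and only if its partially observed variables are $Y$ and one other variable $X$, and $\mathrm{pa}(R_Y)$ consists of $R_X$ and all variables other than $Y$.*

Proof. Suppose that there is no ordinary gap and that $R_Z$ has a partially observed parent $X$. Every variable after $R_Z$ is a child of $X$, so by (6) it equals $Z$. Hence $Z=Y$. Any other variable $A$ lies in $\mathrm{fa}(U)$, where $U$ is the later of $A$ and $X$, so $A\in\mathrm{pa}(R_Y)$ by (5).

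If an indicator $R$ is a parent of $R_Y$, then $(R,R_Y,Y)$ is a gap at every partially observed $X'\ne Y$. Thus $R=R_{X'}$ for all such $X'$, and there is only one of them. Conversely, the graphs described in (i) have no gap, and those in (ii) have only the gap $(R_X,R_Y,Y)$. ∎

## 6 Computational Complexity

For arbitrary data, the spurious maxima of the model (1) are a computational obstacle. Let $X$ and $Y$ have $m$ and $q$ categories, where $m$ and $q$ are part of the input.

**Theorem 4.** *In the model (1), it is NP-hard to compute the maximum log-likelihood of a list of records to within additive error 1. This holds even if every possible record occurs and the complete-case table has rank $m$.*

Proof. Let $u$ be the uniform distribution on the categories of $Y$, and define $f$ as follows. The indicator $R_X$ is a fair coin. Given $R_X=1$, the variable $X$ is uniform, $R_Y$ is an independent fair coin, and an observed $Y$ has a distribution $\hat P_x$ specified below. Given $R_X=0$, we have $R_Y=1$ with probability $1/(2m)$, and an observed $Y$ has distribution $u$.

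For $p\in\mathcal M$, write $P_x=p(Y\mid X=x)$ and $z_x=p(X=x\mid R_X=0,R_Y=1)$. Expand $\mathrm{KL}(f\,\|\,\tilde p)$ by the chain rule. For any probability vector $z$, the terms not involving $Y$ can all be made zero by matching the margins of $f$ and taking $p(R_Y=1\mid x,R_X=0)=z_x/2$. Hence $\min_p\mathrm{KL}(f\,\|\,\tilde p)=\Delta/(4m)$, where
$$
\Delta=\min_{z,P}\Big\{\sum_x\mathrm{KL}(\hat P_x\,\|\,P_x)+\mathrm{KL}\Big(u\,\Big\|\,\sum_xz_xP_x\Big)\Big\}.
$$

Consider an undirected graph on $m$ vertices, with adjacency matrix $\mathbf A$ and independence number $\alpha$, and an integer $1\le k<m$. Deciding whether $\alpha>k$ is NP-hard. We use the theorem of Motzkin and Straus (1965), in the form employed by de Klerk and Pasechnik (2002): the minimum of $z^\top(\mathbf I+\mathbf A)z$ over probability vectors is $1/\alpha$.

Let $c=km$, let $\mathbf J$ be the all-ones matrix, and put
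$$
\mathbf Q=c(\mathbf I+\mathbf J)+k(\mathbf I+\mathbf A)-\mathbf J.
$$
Then $\mathbf Q=\mathbf T_0\mathbf T_0^\top$, where the columns of $\mathbf T_0$ are $k$ copies of the incidence vector of each edge, $c-1$ all-ones vectors, and $c+k-k\deg(x)>0$ copies of the unit vector of each vertex $x$. In particular, $\mathbf Q$ is nonsingular. Let $\mathbf T=(\mathbf T_0,-\mathbf T_0)$ have $q$ columns and rows $\mathbf T_x$, and put
$$
\delta=\frac1{8mc},\qquad\epsilon=\frac{\delta}{q+1},\qquad\hat P_x=u+\frac\epsilon q\mathbf T_x.
$$
The $\hat P_x$ are positive probability vectors. They are linearly independent, because $\hat P\,\mathbf T^\top=2\epsilon\mathbf Q/q$.

Let $\Delta_2$ be defined like $\Delta$, with $\frac q2\|a-b\|^2$ in place of $\mathrm{KL}(a\,\|\,b)$. For fixed $z$, the minimum is attained at
$$
P_x=\hat P_x-\frac{z_x\,d}{1+\|z\|^2},\qquad d=\frac\epsilon q\sum_xz_x\mathbf T_x.
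$$
These are probability vectors with entries within $2\epsilon/q$ of $1/q$. Substitution gives $\Delta_2=\epsilon^2\mu/q$, where
$$
\mu=\min_z\frac{z^\top\mathbf Qz}{1+\|z\|^2}=c+\min_z\frac{k\,z^\top(\mathbf I+\mathbf A)z-1}{1+\|z\|^2}.
$$
Thus $\mu\ge c$ if $\alpha\le k$, and $\mu\le c-1/(2m)$ if $\alpha>k$.

If probability vectors $a$ and $b$ have all entries within $\delta/q$ of $1/q$, Taylor's theorem gives
$$
\frac{q\|a-b\|^2}{2(1+\delta)}\le\mathrm{KL}(a\,\|\,b)\le\frac{q\|a-b\|^2}{2(1-\delta)}.
$$
This applies at the minimizer of $\Delta_2$. It also applies at the minimizer of $\Delta$. Indeed, the choice $P=\hat P$ shows that $\Delta\le\epsilon^2$, so by Pinsker's inequality the optimal $P_x$ differs from $\hat P_x$ by at most $\epsilon$ in each entry. We conclude that $\Delta_2/(1+\delta)\le\Delta\le\Delta_2/(1-\delta)$, and therefore
$$
\frac{q\Delta}{\epsilon^2}\ge c-\frac1{8m}\quad\text{if }\alpha\le k,\qquad\frac{q\Delta}{\epsilon^2}\le c-\frac1{4m}\quad\text{if }\alpha>k.
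$$

Finally, $f$ is the empirical distribution of $n$ records for every multiple $n$ of the integer $4mq/\epsilon$. Take the least such $n\ge96m^2q/\epsilon^2$, which is polynomial in $m$. The bounds on the maximum log-likelihood in the two cases then differ by at least 3, and they can be approximated in polynomial time. ∎

## 7 Conclusion

Identifiability and the reliability of local likelihood maximization depend on different features of a missing data DAG. An identifiable model can have exponentially many spurious maxima with very few incomplete records, while a non-identifiable model can have none. In the graphs that we studied, colluder gaps are exactly what makes the absence of spurious maxima depend on the model being correct. For graphs with ordinary gaps, it is prudent to start the optimization from a consistent estimate, such as one based on Lemma 1 and the equations (3).

The criterion has three limitations. It assumes an ordered DAG, which excludes self-censoring. Its sufficiency part uses the adjacency condition, and we have not determined the classification without it. It also concerns the worst case over true laws. The general construction in Theorem 1 makes one variable rarely observed, although Section 3.2 shows that this is not always needed. Which graphs have spurious maxima when incomplete records are rare remains open.

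## A Details of the Construction for an Ordinary Gap

Let $p_0$ be as in the proof of Theorem 1(i), and let $p\in\mathcal M$ satisfy $\tilde p=\tilde p_0$. Call $X$, $A$, $W$ and, in Case II, $U$ the *active* vertices. Let $E$ be the sure event in Case I and the event $\{U=1\}$ in Case II. Every inactive indicator other than $R_X$ equals 1.

The vertex $A$ is always observed, because its indicator, if it has one, precedes $U$ and $W$. In Case II, $U$ is always observed, because its indicator, if it has one, precedes $W$ and cannot be its parent $A$. The vertex $W$ is observed on $E$, because $A$ is not its indicator. Hence $A=W$ on $E$ also under $p$, and the joint law of $A$ and $E$ is the same under $p$ and $p_0$.

Every inactive vertex is constant under $p$, except possibly a variable $Z$ whose indicator is active. Such a variable equals 1 when $R_Z=1$. We claim that $A$ and $W$ are independent given $X$ and $E$, and that in Case II the vertices $A$ and $X$ are independent. We first consider the exceptional variables.

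- If $R_Z=W$, then $Z$ follows $W$ and plays no role.
- If $R_Z=U$ in Case II, then $Z$ follows $A$ and $X$ and is constant on $E$.
- If $R_Z=A$ in Case I, then $A$ is a child of $X$. The nonconstant vertices up to $W$ are among $X,A,Z,W$. Among these, $A$ has no child and its only parent is $X$. The claim follows.
- If $R_Z=A$ in Case II, the only nonconstant vertex that can precede $A$ is $X$, which is not its parent. Thus $A$ is independent of its non-descendants, which include all variables. Since $Z=1$ when $A=1$, the variable $Z$ is constant.

Outside the third situation, every predecessor of $W$ other than $A$ and $X$ is therefore constant on $E$. The event $E$ is determined by the predecessors of $W$, and $A\notin\mathrm{pa}(W)$, which gives the first independence. In Case II, $A$ and $X$ have only constant parents, which gives the second.

Given $X$ and $E$, the vertices $A$ and $W$ are independent and equal. Hence $A=\sigma(X)$ on $E$ for some function $\sigma$. As $A$ takes both values on $E$, the function $\sigma$ is a bijection of $\{0,1\}$. In Case I it follows that $p(\sigma(X)=1)=1/3$. In Case II, for $a=0,1$,
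$$
\tfrac12\,p_0(X=a)=p(A=a,E)\le p(A=a,\sigma(X)=a)=\tfrac12\,p(\sigma(X)=a).
$$
Both sides sum to $1/2$ over $a$, so equality holds. In either case $p(X=1)\in\{1/3,2/3\}$. ∎

## B Details of the Reduction (Lemma 5)

Let $Y$ be paired, and let $C_1\prec\dots\prec C_s$ be the later members of its block, where $s\ge0$. By (6), each $C_i$ is a child of both $Y$ and $R_Y$, so it is an indicator. The variable $Y$ has no other children. By (5) at $Y$, the sequence $Y,C_1,\dots,C_s$ is a chain.

When $R_Y=1$, the reduction changes no kernel. When $R_Y=0$, let $\tau$ be the product of the original kernels of this chain, and let $\bar\tau$ be its sum over $Y$. Since $\mathrm{pa}(Y)\subseteq\mathrm{pa}(C_1)$, Lemma 3 shows that $\bar\tau$ is a product of kernels of $C_1,\dots,C_s$. These serve as the reduced kernels at $\tilde Y=\mathrm{NA}$, which proves the factorization. They are positive if $p$ is positive.

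Now let $f$ be positive, $p$ stationary, and $\theta$ any system of kernels for the reduced law. We can choose the original kernels of $p$ so that their reduction is $\theta$. At reduced configurations of positive probability, agreement is automatic. This covers the whole kernel $\theta_Y$, because every complete record has positive probability. At a reduced configuration of probability zero, we set the original kernel equal to the reduced one for all values of the masked variable. This does not change $p$.

Move the reduced kernels along $\theta+t(\theta'-\theta)$. Let $\theta_{Y,t}$ be the resulting kernel of $Y$, and let $\bar\tau_t$ be the resulting product of the kernels of $C_1,\dots,C_s$ at $\tilde Y=\mathrm{NA}$. With $c=s+1$ and $0<t\le1/c$, we have $\theta_{Y,t}\ge(1-ct)\theta_Y$ and $\bar\tau_t\ge(1-ct)\bar\tau$. Therefore
$$
\alpha_t=\frac{\theta_{Y,t}-(1-ct)\theta_Y}{ct},\qquad\beta_t=\frac{\bar\tau_t-(1-ct)\bar\tau}{ct}
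$$
are nonnegative. Both are polynomials in $t$. The first is a kernel of $Y$, and by Lemma 3 the second is a product of kernels of $C_1,\dots,C_s$. By Lemma 3 again,
$$
\tau_t=(1-ct)\tau+ct\,\alpha_t\beta_t
$$
is a product of kernels of $Y,C_1,\dots,C_s$. Its first kernel is $\theta_{Y,t}$, and its sum over $Y$ is $\bar\tau_t$.

For every paired $Y$, use $\tau_t$ when $R_Y=0$, and use the moved kernels everywhere else. This defines a polynomial curve $p_t$ in $\mathcal M$ that starts at $p$ and reduces to the law with kernels $\theta+t(\theta'-\theta)$. The stationarity of $p$ gives $\nabla\ell_f(\theta)\cdot(\theta'-\theta)\le0$. ∎
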